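\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Analysis of the Number of Labels Needed\\ to Stop Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning saves annotation only if one can tell when the remaining labels are no longer worth buying. This paper determines, up to a logarithmic factor, how the cost of that decision grows with the effective dimension $d$ for regularized linear and kernel classifiers. The data, the labels and the selection strategy are arbitrary. The \emph{remaining gain} of a model is the largest decrease in the training objective on the fully labeled pool that can be obtained by moving its scores by at most $B$ in root mean square. A rule must not stop while the gain exceeds $\eps$, and must stop once it is at most $\tau$. There are three findings:
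(1) for a loss with smoothness constant $\beta$ and any $\tau<\frac{\eps^2}{2\beta B^2}$, $O(\sqrt d)$ random labels suffice, and for logistic regression the rule certifies Kappa agreement and F-measure relative to the model trained on all the labels;
(2) this threshold is sharp, including its constant as $\eps\to0$, because above it every rule needs $\Omega(d/\log d)$ labels, nearly as many as training from scratch; and
(3) for a non-differentiable loss, such as the hinge loss, $\Omega(d/\log d)$ labels are needed even if the rule only has to stop at the exact final model.
The lower bounds hold for adaptively chosen labels.
\end{abstract}

\section{Introduction}

\emph{Active learning} (AL) lowers the cost of building a classifier by letting the learner choose which examples are annotated. The saving is realized only when annotation stops. Stopping early loses performance, stopping late wastes labels, and any labels spent on making the decision are also part of the cost.

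The stopping methods used in practice monitor margins, confidence or stability \citep{schohn,vlachos,bv,pullar}. The stabilizing predictions (SP) method of \citet{bv} stops when successive models agree on unlabeled data. Those authors call a method \emph{aggressive} if it stops soon and \emph{conservative} if it waits. \citet{bg} proved that Kappa agreement above $T$ between two successive models limits their difference in F-measure to $4(1-T)/T$. Later criteria also estimate or bound the change made by one round \citep{altschuler,ishibashi}. Such results do not say what \emph{all} the remaining labels would change, which is what the person paying for annotation needs to know.

Learning theory offers partial answers. \citet{bhv} showed that verifying a good classifier can take many more labels than finding one. Agnostic active learners with strong guarantees exist \citep{price,hanneke}, but the guarantees are tied to their own selection strategies. \citet{blumhu} asked whether a few labels can predict the result of training on a whole pool, and treated nearest neighbor methods. The closest work is that of \citet{kong}, who extended \citet{dicker}. They estimate the best attainable squared loss from $O(\sqrt d)$ labels under a fourth moment condition, and the best classification error for Gaussian data with logistic labels. They leave more general losses open. To our knowledge, it was not known how aggressive a stopping rule can be while remaining both safe and cheap.

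This paper answers that question for regularized classifiers with convex Lipschitz losses. Table~\ref{t:main} gives the answer and Theorem~\ref{main} states it precisely. Up to an explicit level of aggressiveness, about $\sqrt d$ labels are necessary and sufficient. Just past that level the cost jumps to about $d$. The cheap regime exists if and only if the loss is differentiable, so logistic regression has one and the standard support vector machine (SVM) does not.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Loss & Must stop at gain $\tau$ & Labels necessary & Labels sufficient\\ \hline
smooth & $0<\tau<\tau^*$ & $\Omega(\sqrt d/\log d)$ & $O(\sqrt d)$\\ \hline
smooth & $(1+\gamma)\tau^*\le\tau<\eps$ & $\Omega(d/\log d)$ & $O(d)$\\ \hline
not differentiable & $0\le\tau<\eps$ & $\Omega(d/\log d)$ & $O(d)$\\ \hline
\end{tabular}
\caption{\label{t:main}Cost of a rule that must not stop while the remaining gain exceeds $\eps$. Here $\tau^*=\eps^2/(2\beta B^2)$, $\gamma>0$ is arbitrary, $\eps$ is small and fixed, and $d\to\infty$. For logistic regression $\tau^*=2\eps^2/B^2$.}
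\end{table}

The rule for the first row is built from classical parts. Its statistic is a two-sample form of the score test \citep{rao}, of the kind used in high dimensions by \citet{guochen} and \citet{kong}, and inner products of stochastic gradients were used to detect convergence by \citet{pflug}. Our main contribution is the proof that no rule, however it selects its labels, improves on this one's threshold at less than nearly linear cost. Gaps between square-root and nearly linear cost are known in tolerant testing of distributions \citep{vv,canonne}, and our construction uses the moment-matching idea of \citet{lns} and \citet{cailow}.

Section~\ref{method} defines the problem and the rule. Section~\ref{analysis} proves the upper and lower bounds, and Section~\ref{conclusions} concludes.

\section{Stopping Active Learning based on Agreeing Updates}\label{method}

A \emph{pool} consists of known vectors $x_1,\dots,x_N$ in a Euclidean space, with unknown labels $y_i\in\{-1,+1\}$. Kernels are covered by working in the span of the feature vectors. A model $w$ gives example $i$ the score $\ip{w}{x_i}$ and predicts $+1$ when the score is positive. For $\lambda>0$, the \emph{final model} $w^*$ minimizes
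\begin{equation}
J(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\ell(y_i\ip{w}{x_i}).
\end{equation}
Throughout, the loss $\ell:\R\to[0,\infty)$ is convex and $1$-Lipschitz, and for some $c_0,C_0>0$ and all $t$,
\begin{equation}\label{loss}
0\le \ell(t)-\ell(0)+c_0t\le C_0t^2 .
\end{equation}
This holds whenever $\ell$ is twice differentiable at $0$ with negative slope, so it covers the logistic, hinge and smoothed hinge losses. We write $\ell'$ for the right derivative. The \emph{smoothness constant} of $\ell$ is the least Lipschitz constant of $\ell'$, if there is one.

Let $\Sigma=\frac1N\sum_ix_ix_i^\top$. The \emph{effective dimension} of the pool is $\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big)$, and $d\ge1$ denotes an upper bound on it. The effective dimension is at most the number of features and at most $N$. Replacing $w$ by $w+u$ changes the scores by $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$ in root mean square. For a fixed $B>0$, the \emph{remaining gain} of $w$ is
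\begin{equation}
\Gamma(w)=\max_{\|u\|_\Sigma\le B}\big[J(w)-J(w+u)\big].
\end{equation}
Thus $\Gamma(w)=0$ exactly when $w=w^*$, and by convexity
\begin{equation}\label{far}
\Gamma(w)\le J(w)-J(w^*)\le\Gamma(w)\max\{1,\|w-w^*\|_\Sigma/B\}.
\end{equation}

A \emph{stopping rule} is given the pool, $\lambda$ and the current model $w$. It reads labels of its choice, adaptively and with randomization, and then says stop or continue. It is \emph{$\eps$-safe} if it stops with probability at most $1/3$ on every labeling with $\Gamma(w)>\eps$. It is \emph{$\tau$-aggressive} if it stops with probability at least $2/3$ on every labeling with $\Gamma(w)\le\tau$. Let $L(d,\eps,\tau)$ be the least number of labels with which both properties can be achieved, for every pool of effective dimension at most $d$ and every $w$.

Our rule asks whether two independent batches of labels would change the model \emph{in the same way}. Fix a parameter $\beta>0$, and put $P=\Sigma+(\lambda/\beta)I$ and $r_i=y_i\ell'(y_i\ip{w}{x_i})$. A batch $S$ of $n$ uniformly random examples, drawn with replacement, gives the trial update
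\[
u_S=-P^{-1}\Big(\lambda w+\frac1n\sum_{i\in S}r_ix_i\Big).
\]
The \emph{agreement} of two independent batches $S,S'$ is
\begin{equation}
Q=u_S^\top Pu_{S'}=\frac1N\sum_{i=1}^N\ip{u_S}{x_i}\ip{u_{S'}}{x_i}+\frac\lambda\beta\ip{u_S}{u_{S'}}.
\end{equation}
As in SP, the sum over the pool needs no labels. For a slack $\gamma\in(0,1)$, the rule stops if the median of $k$ independent copies of $Q$ is at most $(1-\gamma/2)\eps^2/B^2$.

\section{Analysis}\label{analysis}

Section~\ref{variance} bounds the variance of $Q$. Section~\ref{performance} relates $Q$ to the remaining gain, to Kappa and to F-measure. Section~\ref{cost} proves the lower bounds and assembles the main theorem.

\subsection{Variance of Agreement Estimator}\label{variance}

The vector $\nabla=\lambda w+\frac1N\sum_ir_ix_i$ is a subgradient of $J$ at $w$. Put $G=(\nabla^\top P^{-1}\nabla)^{1/2}$ and $d_\beta=\max\{1,\beta\}\,d$.

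\begin{lemma}\label{var}
$\E Q=G^2$ and $\Var Q\le 2G^2/n+d_\beta/n^2$.
\end{lemma}
\begin{proof}
The vector $P^{1/2}u_S$ has mean $\mu=-P^{-1/2}\nabla$. Since $|r_i|\le1$, its covariance satisfies $V\preceq P^{-1/2}\Sigma P^{-1/2}/n\preceq I/n$. Also $\tr V\le\tr(\Sigma P^{-1})/n\le d_\beta/n$. The inner product of two independent copies has mean $\|\mu\|^2=G^2$ and variance $2\mu^\top V\mu+\tr V^2$, which gives the bound.
\end{proof}

When $n$ is of order $\sqrt d$, a single trial update can be almost entirely noise. Lemma~\ref{var} shows that the agreement of two of them is nevertheless accurate.

\subsection{Relationship between agreement of updates and remaining change in performance}\label{performance}

Call $w$ \emph{$(\eta,\beta)$-smooth} if for every $u$,
\begin{equation}\label{smooth}
\frac1N\sum_i\Big[\ell(y_i\ip{w+u}{x_i})-\ell(y_i\ip{w}{x_i})-r_i\ip{u}{x_i}\Big]\le\eta\|u\|_\Sigma+\frac\beta2\|u\|_\Sigma^2.
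\end{equation}
If $\ell'$ is $\beta$-Lipschitz, every model is $(0,\beta)$-smooth. If $\ell$ is merely differentiable, then $\ell'$ is bounded, monotone and continuous, hence uniformly continuous. For each $\eta>0$ we then have $|\ell'(t+s)-\ell'(t)|\le\eta+\beta|s|$ for all large $\beta$, and every model is $(\eta,\beta)$-smooth.

\begin{lemma}\label{gain}
If $G\le\beta B$, then $\Gamma(w)\le GB$. If $w$ is $(\eta,\beta)$-smooth, then $\Gamma(w)\ge(G-\eta)x-\beta x^2/2$ for all $x\in[0,B]$.
\end{lemma}
\begin{proof}
Let $\|u\|_\Sigma\le B$. By convexity of the loss and the Cauchy--Schwarz inequality,
\[
J(w)-J(w+u)\le G\sqrt{B^2+\lambda\|u\|^2/\beta}-\frac\lambda2\|u\|^2
\le GB+\Big(\frac G{\beta B}-1\Big)\frac\lambda2\|u\|^2 .
\]
This proves the first claim. The second is trivial if $G=0$. Otherwise take $u=-xP^{-1}\nabla/G$, so that $\|u\|_\Sigma^2\le u^\top Pu=x^2$. Inequality~\ref{smooth} gives $J(w+u)\le J(w)-Gx+\eta x+\beta x^2/2$.
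\end{proof}

\begin{theorem}\label{upper}
Suppose $\eps\le\beta B^2$, and write $a=\eps/B$ and $a'=\sqrt{1-\gamma}\,a$. Let $w_1,\dots,w_R$ be the models produced by any active learner that runs independently of the rule's batches. Apply the rule to each of them with the same batches, where $k\ge8\log(R/\delta)$ is odd and
\[
n\ge\frac{6\sqrt{d_\beta}}{\gamma a^2}+\frac{64}{\gamma^2a^2}.
\]
The rule reads at most $2kn$ labels in total. With probability at least $1-\delta$, for all $t$:
\begin{enumerate}
\item if $\Gamma(w_t)>\eps$, the rule says continue;
\item if $w_t$ is $(\eta,\beta)$-smooth with $0\le\eta<a'$ and $\Gamma(w_t)\le(a'-\eta)^2/(2\beta)$, the rule says stop.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on the models and fix one of them. In case 1, the first part of Lemma~\ref{gain} gives $G>a$. In case 2, the second part with $x=(a'-\eta)/\beta\le B$ gives $G\le a'$. In either case $G^2$ is on the correct side of the threshold $(1-\gamma/2)a^2$, at distance at least $\frac\gamma2\max\{G^2,a^2\}$. By Lemma~\ref{var} and Chebyshev's inequality, $Q$ falls on the wrong side with probability at most
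\[
\frac8{n\gamma^2a^2}+\frac{4d_\beta}{n^2\gamma^2a^4}<\frac14 .
\]
By Hoeffding's inequality the median does so with probability at most $e^{-k/8}\le\delta/R$. A union bound finishes the proof.
\end{proof}

The rule is therefore safe for every loss. When $\beta$ is the smoothness constant, it stops as soon as the gain is at most $(1-\gamma)\eps^2/(2\beta B^2)$.

The next theorem turns safety into a statement about Kappa and F-measure. It plays the role of the bound of \citet{bg}, with the final model in place of the previous one. For $\rho>0$, let $\psi(\rho)=\min_{t=\pm\rho}[\ell(t)-\ell(0)+c_0t]$. For the logistic loss $\psi(\rho)=\log\cosh(\rho/2)$.

\begin{theorem}\label{fmeasure}
Suppose $\ell$ is differentiable, $\psi(\rho)>0$, $\Gamma(w)\le\eps$ and $\|w-w^*\|_\Sigma\le B$. Let $p\in(0,1)$ be the fraction of the pool that $w$ predicts positive, let $\nu$ be the fraction with $|\ip{w}{x_i}|\le\rho$, and put $\Delta=\nu+\eps/\psi(\rho)$. Then Cohen's Kappa $K$ between $w$ and $w^*$, and their F-measures on the pool, satisfy
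\[
K\ge1-\frac{\Delta}{\min\{p,1-p\}},\qquad |F(w^*)-F(w)|\le\frac{2\Delta}p .
\]
\end{theorem}
\begin{proof}
Let $t_i=y_i\ip{w}{x_i}$ and $t_i^*=y_i\ip{w^*}{x_i}$. The gradient of $J$ vanishes at $w^*$, so
\[
\eps\ge J(w)-J(w^*)\ge\frac1N\sum_i\int_{t_i^*}^{t_i}\big(\ell'(t)-\ell'(t_i^*)\big)\,dt .
\]
Every integral is nonnegative. If $|t_i|>\rho$ and the two predictions differ, then $0$ lies between $t_i^*$ and $t_i$, and the integral is at least $\psi(\rho)$. So the models disagree on at most a fraction $\Delta$ of the pool.

Let $p^*$ be the fraction that $w^*$ predicts positive. Then $1-K$ is the disagreement rate divided by $p(1-p^*)+p^*(1-p)\ge\min\{p,1-p\}$. Next let $z,z^*$ be the fractions of the pool that are true positives of $w,w^*$, and let $p_+$ be the fraction labeled $+1$. From $F(w)=2z/(p+p_+)$ and the same formula for $w^*$,
\[
\big(F(w^*)-F(w)\big)(p+p_+)=2(z^*-z)-F(w^*)(p^*-p).
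\]
Each disagreement contributes at most $2/N$ in absolute value to the right side.
\end{proof}

Both $p$ and $\nu$ can be computed without labels. The assumption on $\|w-w^*\|_\Sigma$ is automatic when $B^2\ge2\eps\|\Sigma\|/\lambda$, by Inequality~\ref{far} and the bound $J(w)-J(w^*)\ge\frac\lambda2\|w-w^*\|^2$. Some curvature of the loss is needed for a conclusion about F-measure.\footnote{Take the hinge loss, an odd number $N$ of identical examples $x_i=1$, and $\lambda\le1/N$. Then $w^*=\pm1$ according to the majority label, so its F-measure is either $0$ or above $2/3$. Finding the majority takes $\Omega(N)$ labels.}

The label bound in Theorem~\ref{upper} does not depend on $N$. The proofs above apply unchanged if the pool is replaced by a distribution of labeled examples with known $\Sigma$. The guarantees then concern unseen examples, and $w^*$ is the model trained on unlimited data.

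\subsection{Relationship between aggressiveness and number of labels}\label{cost}

We first record the two extremes. About $d$ labels always suffice, and about $\sqrt d$ are always needed. The lower bound adapts the argument that \citet{aa} gave for adaptive queries to weakly correlated Gaussians. Below, $m$ is the largest power of two with $m+1\le d$, and $H$ is an orthogonal $m\times m$ Hadamard matrix, with entries $\pm1/\sqrt m$.

\begin{lemma}\label{extremes}
For $0\le\tau<\eps$ we have $L(d,\eps,\tau)=O\big((B^2+B)d/(\eps-\tau)^2\big)$. If $\eps$ is small in terms of $\ell$ and $B$, and $0<\tau<\eps$, then $L(d,\eps,\tau)=\Omega(\sqrt d/\log d)$ as $d\to\infty$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} Let $u_0$ minimize $\|w+u\|$ subject to $\|u\|_\Sigma\le B$. For any feasible $u$, the regularizer exceeds its value at $u_0$ by at least $\frac\lambda2\|u-u_0\|^2$, while the average loss differs by at most $2B$. So in the definition of $\Gamma$ we may add the constraint $(u-u_0)^\top(\Sigma+\lambda I)(u-u_0)\le4B^2+4B$. By symmetrization and contraction \citep{lt}, $n$ random labels estimate $J(w)-J(w+u)$ uniformly over this set with expected error $O(\sqrt{(B^2+B)d/n})$. Compare the resulting estimate of $\Gamma(w)$ with $(\eps+\tau)/2$.

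\emph{Lower bound.} Take $\lambda=1$ and $w=0$. Let the pool be the rows of $\sqrt m\,HD_1,\dots,\sqrt m\,HD_M$, where $M$ is a large constant and the $D_j$ are diagonal sign matrices. Then $\Sigma=I$. By Hoeffding's inequality the signs can be chosen so that $|\ip{x_i}{x_j}|/m\le\mu$ for all $i\ne j$, with $\mu=O(\sqrt{\log m/m})$.

Let $y_i=\sign Z_i$. In the first of two experiments the $Z_i$ are independent standard normals. In the second, $Z_i=(\ip{\theta}{x_i}+\zeta_i)/\sqrt2$, with $\theta\sim N(0,I/m)$ and independent standard normals $\zeta_i$. Put $\bar x=\frac1N\sum_iy_ix_i$. By Inequality~\ref{loss},
\[
\tfrac12\|u\|^2\le J(u)-J(0)+c_0\ip{\bar x}{u}\le(C_0+\tfrac12)\|u\|^2 .
\]
In the first experiment $\E\|\bar x\|^2=1/M$, so $\Gamma(0)\le\tau$ with probability at least $0.99$ if $M$ is large. In the second, the $\ip{\theta}{x_i}$ within each of the $M$ blocks are independent standard normals. Hence $\ip{\bar x}{\theta}\to1/\sqrt\pi$ and $\|\theta\|\to1$ in probability. With probability tending to one, $\|\bar x\|\ge1/2$, and then $\Gamma(0)$ exceeds a positive constant that depends only on $\ell$ and $B$.

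Now let a rule see $q\le1/(4\mu)$ distinct values $Z_i$, chosen adaptively, in the second experiment. The covariance matrix of any $q$ of them is at least $\frac34I$. So conditioning on the observed values changes each covariance among the others by at most $\frac43q\mu^2\le\mu$. Conditional variances therefore lie in $[1-\mu,1]$, and conditional covariances are at most $2\mu$ in absolute value. The conditional mean of $Z_i$, frozen just before $i$ is queried, is a martingale with conditionally Gaussian increments of variance $O(\mu^2)$. At each step, the largest squared conditional mean thus has expectation $O(q\mu^2\log N)$. By the chain rule, the Kullback--Leibler divergence of the second transcript from the first is $O(q^2\mu^2\log N)$. For $q\le c\sqrt m/\log m$ with $c$ small, Pinsker's inequality bounds the total variation distance by $0.1$. The rule cannot then be both safe and aggressive.
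\end{proof}

We now show where the cost jumps. The two bounds of Lemma~\ref{gain} are approached by gradients of different shapes. A \emph{flat} gradient, spread evenly over many coordinates, works against the full curvature of the loss and yields a gain of $G^2/(2\beta)$. A \emph{spiky} gradient of the same length moves a few scores a long way. A Lipschitz loss offers little resistance to such a move, and the gain is nearly $GB$. We will build a pool on which the two shapes cannot be told apart with $o(d/\log d)$ labels.

Two lemmas are needed. The first finds a margin at which the loss is most strongly curved.

\begin{lemma}\label{pair}
Suppose either that $\ell$ has smoothness constant $\beta$ and $\kappa>1/\beta$, or that $\ell$ is not differentiable and $\kappa=0$. Then there are $t_0\in\R$, $\xi\in[-1,1]$ and $r>0$ such that for all $p,v\in\R$ and $|\phi|\le r$,
\begin{equation}\label{pairineq}
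\tfrac12\big[\ell(t_0+p+v)+\ell(t_0+p-v)\big]-\ell(t_0)-\xi p\ \ge\ \phi v-\tfrac12\kappa\phi^2 .
\end{equation}
In the second case $t_0\ne0$, and the left side is at least $r\max\{|p|,|v|\}$.
\end{lemma}
\begin{proof}
In the second case let $t_0$ be a point with subdifferential $[\xi-r,\xi+r]$, $r>0$. Inequality~\ref{loss} shows that $t_0\neq0$. Both bounds follow from $\ell(t_0+s)\ge\ell(t_0)+\xi s+r|s|$.

In the first case, the convex conjugate $\ell^*$ is finite on a subinterval of $[-1,1]$. This interval has nonempty interior because $\ell$ is not affine, and $\ell^*$ has a second derivative almost everywhere in it. If that derivative were almost everywhere at least $\kappa$, then $\ell^*$ would be $\kappa$-strongly convex and $\ell'$ would be $(1/\kappa)$-Lipschitz, contradicting $1/\kappa<\beta$. So there are an interior point $\xi$ and an $r>0$ with
\[
\ell^*(\xi+\phi)+\ell^*(\xi-\phi)-2\ell^*(\xi)\le\kappa\phi^2\qquad(|\phi|\le r).
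\]
Take $t_0\in\partial\ell^*(\xi)$, so that $\ell(t_0)=\xi t_0-\ell^*(\xi)$. Averaging the two inequalities $\ell(t_0+p\pm v)\ge(\xi\pm\phi)(t_0+p\pm v)-\ell^*(\xi\pm\phi)$ gives Inequality~\ref{pairineq}.
\end{proof}

The second lemma says that, after an arbitrarily small perturbation, Gaussian noise hides everything about a symmetric distribution except its variance.

\begin{lemma}\label{hide}
Let $\mu_0,\mu_1$ be symmetric, finitely supported distributions on $\R$ with equal variances, and let $\delta>0$. There are symmetric distributions $\nu_0,\nu_1$ with all moments finite, and constants $c,C>0$, such that:
\begin{enumerate}
\item for each $j$, one can couple $\theta\sim\nu_j$ and $\theta^\circ\sim\mu_j$ so that $\E(\theta-\theta^\circ)^2\le\delta^2$;
\item for all $\sigma\ge1$, the total variation distance between $\nu_0*N(0,\sigma^2)$ and $\nu_1*N(0,\sigma^2)$ is at most $Ce^{-c\sigma^2}$.
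\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be a real, even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Put $\chi_R(t)=\chi(t/R)/R$ and $h=(\mu_1-\mu_0)*\chi_R$. Then $h$ is an even Schwartz function with integral zero. The moments of $\mu_1-\mu_0$ of orders $0$ to $3$ vanish. For large $R$, Taylor's theorem therefore gives $|h(t)|=O\big(R^{-5}(1+|t|/R)^{-4}\big)$, and so $\int(1+t^2)|h|=O(R^{-2})$.

Let $h_+,h_-$ be the positive and negative parts of $h$, and let $z$ be their common integral. Define
\[
\nu_0=\frac{\mu_0+h_+}{1+z},\qquad\nu_1=\frac{\mu_1+h_-}{1+z}.
\]
Set $\theta=\theta^\circ$ with probability $1/(1+z)$, and otherwise draw $\theta$ independently from the added part. Then $\E(\theta-\theta^\circ)^2=O(R^{-2})$, which proves the first claim for a large fixed $R$.

The Fourier transform $D$ of $\nu_1-\nu_0=(\mu_1-\mu_0-h)/(1+z)$ is bounded, has a bounded derivative, and vanishes on $[-1/R,1/R]$. The difference $f$ of the two smoothed densities has transform $\hat f(x)=D(x)e^{-\sigma^2x^2/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|f\|_1=O(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-c\sigma^2}$.
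\end{proof}

The lower bound applies to more than stopping rules. A \emph{procedure} reads labels adaptively, and may halt and output any model it likes. It thus comprises a selection strategy, a learner and a stopping method. Call it $\eps$-safe if, on every labeling, it outputs a model with $\Gamma>\eps$ with probability at most $1/3$. A stopping rule is a procedure that can output only $w$.

\begin{theorem}\label{lower}
Fix $B>0$ and $\gamma\in(0,1]$. Suppose either that
\begin{enumerate}
\item[(i)] $\ell$ has smoothness constant $\beta$ and $\tau=(1+\gamma)\eps^2/(2\beta B^2)$, or that
\item[(ii)] $\ell$ is not differentiable and $\tau=0$.
\end{enumerate}
For every sufficiently small $\eps$ there is a $c>0$ such that the following holds for all large $d$. There are a pool of $O(d)$ examples with effective dimension at most $d$, and a model $w$, such that for every $\eps$-safe procedure there is a labeling with $\Gamma(w)\le\tau$ on which the procedure halts within $cd/\log d$ labels with probability less than $1/2$.
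\end{theorem}

\begin{proof}
In Steps 1--3, 5 and 6, implied constants depend only on $\ell,B,\gamma$ unless stated otherwise. We first fix a small $\eps$ and then let $m$ be large. Apply Lemma~\ref{pair} with $\kappa=(1+\gamma/4)/\beta$ in case (i) and $\kappa=0$ in case (ii), obtaining $t_0,\xi,r$.

\medskip\noindent\emph{Step 1: the pool.}
On $\R^m$ write $\ip{v}{v'}_m=\frac1m\sum_jv_jv'_j$, with norm $\|v\|_m$. Models are pairs $(1+p,v)\in\R\times\R^m$ with squared norm $(1+p)^2+\|v\|_m^2$. The current model is $w=(1,0)$, and we write $u=(p,v)$. Every linear function of the model is the score of some feature vector, so we describe examples by their scores.

By the theorem of \citet{kashin}, there is a linear map $U:\R^m\to\R^{2m}$ such that $\|Uv\|_{2m}=\|v\|_m$ and $\frac1{2m}\sum_i|(Uv)_i|\ge c_K\|v\|_m$ for all $v$, where $c_K>0$ is absolute. Let $\alpha\le1/8$ be a small positive rational constant, and set
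\[
\lambda=\eps^{1.1},\qquad s=\eps^{0.9}.
\]
In case (i) let $\alpha'=0$. In case (ii) let $\alpha'$ be a rational number in $[\eps^{1.5}/2,\eps^{1.5}]$. Take an integer $M\ge\eps^{-6}$ such that $\alpha M$ and $\alpha'M/2$ are integers, and let $N=2Mm$. Table~\ref{t:pool} lists the examples. Within a group, each listed score occurs equally often.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Group & Scores & Fraction of pool & Label\\ \hline
carriers & $s(Hv)_i$, \ $i\le m$ & $1/2$ & random\\ \hline
pairs & $(1+p)t_0\pm v_j$, \ $j\le m$ & $\alpha$ & $+1$\\ \hline
guards & $(1+p)t_0\pm(Uv)_i$, \ $i\le2m$ & $\alpha'$ & $+1$\\ \hline
anchors & $(1+p)t_1$ & $\omega$ & $+1$\\ \hline
blanks & $0$ & the rest & $+1$\\ \hline
\end{tabular}
\caption{\label{t:pool}The pool used in the proof of Theorem~\ref{lower}.}
\end{table}

The anchors cancel the slope of $J$ in the direction $p$. Fix $t_2>0$ with $\ell'(\pm t_2)\le-c_0/2$, and let $t_1=\pm t_2$ have the sign of $\lambda+(\alpha+\alpha')\xi t_0$. If $\alpha$ and $\eps$ are small, there is a multiple $\omega\in[0,1/4]$ of $1/N$ such that
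\[
e=\lambda+(\alpha+\alpha')\xi t_0+\omega\,\ell'(t_1)t_1
\]
satisfies $|e|=O(1/N)$. For large $m$ we have $|e|\le\eps^2$. The model space has dimension $m+1$, so the effective dimension is at most $d$. Also $\|u\|_\Sigma=O(\|u\|)$.

\medskip\noindent\emph{Step 2: the labels.}
Put $g=(1+\gamma/4)\sqrt\alpha\,\eps/B$. The \emph{flat} distribution $\mu_0$ is uniform on $\{-g,g\}$. The \emph{spiky} distribution $\mu_1$ puts mass $\eps^4/2$ on each of $\pm g/\eps^2$, and the rest on $0$. Both have variance $g^2$. Apply Lemma~\ref{hide} with $\delta=\eps^3$.

In the flat experiment draw $m$ independent pairs $(\theta_j,\theta_j^\circ)$ from the coupling of $\nu_0$ and $\mu_0$. In the spiky experiment use $\nu_1$ and $\mu_1$. In both, let $Z=H\theta+\delta\zeta$, where $\zeta$ is an independent standard normal vector. Let $z_i$ be $2Z_i/(c_0s)$ clipped to $[-1,1]$. Give the $M$ carriers with index $i$ independent labels with mean $z_i$, and call their average $\bar y_i$. Define $\hat\theta=\frac{c_0s}2H^\top\bar y$. By Inequality~\ref{loss}, the contribution of the carriers to $J(w+u)-J(w)$ lies between
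\begin{equation}\label{carriers}
-\ip{\hat\theta}{v}_m\qquad\text{and}\qquad-\ip{\hat\theta}{v}_m+\tfrac12C_0s^2\|v\|_m^2 .
\end{equation}

We claim that $\hat\theta$ is close to $\theta^\circ$. Write
\[
\hat\theta-\theta^\circ=(\theta-\theta^\circ)+\delta H^\top\zeta+\tfrac{c_0s}2H^\top(\bar y-z)+H^\top\big(\tfrac{c_0s}2z-Z\big).
\]
Each of the first three terms has expected squared norm $O(\eps^6)$. The last has expected squared norm $\E(|Z_1|-c_0s/2)_+^2$, because all $Z_i$ have the same law by symmetry. As $m\to\infty$, $Z_1$ has bounded fourth moment and converges in law to a centered normal variable with standard deviation $O(\eps)$. Since $s=\eps^{0.9}$, the limit of this expectation is $\exp(-\Omega(\eps^{-0.2}))$. By Markov's inequality, in each experiment
\begin{equation}\label{close}
\|\hat\theta-\theta^\circ\|_m\le\eps^2\quad\text{with probability at least }0.99 .
\end{equation}

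\medskip\noindent\emph{Step 3: in the flat experiment, $\Gamma(w)\le\tau$.}
Let $\phi\in\R^m$ satisfy $|\phi_j|\le\alpha r$ for all $j$. Bound the pairs by Inequality~\ref{pairineq}, with shift $pt_0$ and multiplier $\phi_j/\alpha$. Bound the guards by the last statement of Lemma~\ref{pair} and the property of $U$. Bound the anchors by convexity, and the carriers by (\ref{carriers}). The regularizer changes by $\lambda p+\frac\lambda2\|u\|^2$. Adding these gives, for a constant $c_1>0$ and all $u$,
\begin{equation}\label{master}
J(w+u)-J(w)\ge\frac\lambda2\|u\|^2+ep+\ip{\phi-\hat\theta}{v}_m-\frac{\kappa\|\phi\|_m^2}{2\alpha}+c_1\alpha'\|u\| .
\end{equation}
This inequality holds in both experiments. In the flat one we may take $\phi=\theta^\circ$, since $g\le\alpha r$ for small $\eps$. On the event (\ref{close}), the second and third terms then sum to at least $-2\eps^2\|u\|$. In case (i), minimizing over $\|u\|$ gives
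\[
\Gamma(w)\le\frac{\kappa g^2}{2\alpha}+\frac{2\eps^4}\lambda=\Big(1+\frac\gamma4\Big)^3\frac{\eps^2}{2\beta B^2}+2\eps^{2.9}\le\tau,
\]
because $(1+\gamma/4)^3<1+\gamma$. In case (ii) we have $\kappa=0$ and $c_1\alpha'>2\eps^2$. The right side of Inequality~\ref{master} is then nonnegative, so $w$ is exactly the final model.

\medskip\noindent\emph{Step 4: the experiments are indistinguishable.}
Cut the procedure off after $q=\lfloor cd/\log d\rfloor$ labels. Only carrier labels are informative, and those with index $i$ can be generated from $Z_i$. We may therefore assume that the procedure adaptively reads exactly $q$ distinct coordinates of $Z$.

Change the laws of $\theta_1,\dots,\theta_m$ from $\nu_0$ to $\nu_1$ one at a time. When changing $\theta_j$, condition on the other coordinates. After subtracting their contribution and multiplying by a known sign, each new query returns $\theta_j/\sqrt m$ plus fresh $N(0,\delta^2)$ noise, whichever coordinate was chosen. The mean of these $q$ observations is sufficient for $\theta_j$. It is equivalent to one observation of $\theta_j$ with noise variance $\sigma^2=\delta^2m/q$. By Lemma~\ref{hide}, the flat and spiky transcripts are within total variation distance $mC'e^{-c'\delta^2m/q}$, where $c',C'$ do not depend on $m$. For small $c$ this tends to zero.

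\medskip\noindent\emph{Step 5: in the spiky experiment, the output is uncorrelated with $\theta^\circ$.}
Write the output as $\hat w=w+\hat u$, where $\hat u=(\hat p,\hat v)$. Let $v'=\hat v$ if the procedure halts and $\|\hat u\|\le\eps^{-0.2}$, and let $v'=0$ otherwise. The squares of the $q$ queried coordinates of $H\theta$ sum to at most $m\|\theta\|_m^2$. By the capacity bound for a Gaussian channel and concavity of the logarithm, the mutual information between $\theta^\circ$ and the transcript satisfies
\[
\mathcal I\le\frac q2\log\Big(1+\frac{m\,\E\theta_1^2}{q\delta^2}\Big)=o(m).
\]
For each fixed value of $v'$, the variable $\ip{v'}{\theta^\circ}_m$ is sub-Gaussian with variance proxy $C_\eps/m$. The Donsker--Varadhan inequality, used as in \citet{russo}, gives $\E\ip{v'}{\theta^\circ}_m^2=O(C_\eps(\mathcal I+1)/m)\to0$.

\medskip\noindent\emph{Step 6: in the spiky experiment, the output has $\Gamma(\hat w)>\eps$.}
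Let $b=(1-\eps)B/\sqrt\alpha$ and $v^\circ=b\,\theta^\circ/g$. By the law of large numbers and Step 5, the following limits hold in probability:
\[
\|v^\circ\|_m\to b,\qquad\ip{\theta^\circ}{v^\circ}_m\to gb,\qquad\frac1m\sum_j|v_j^\circ|\to b\eps^2,\qquad\ip{v'}{v^\circ}_m\to0 .
\]
With probability at least $0.98$, all four quantities are within $\eps^2$ of their limits and (\ref{close}) holds. Assume this, and suppose that the procedure halts.

First suppose $\|\hat u\|>\eps^{-0.2}$. We have $\|\hat\theta\|_m=O(\eps)$, so Inequality~\ref{master} with $\phi=0$ gives $J(\hat w)-J(w)\ge\frac14\eps^{0.9}\|\hat u\|$. We can move a fraction $\Omega(1/\|\hat u\|)$ of the way from $\hat w$ to $w$ while changing the scores by at most $B$. By convexity, $\Gamma(\hat w)=\Omega(\eps^{0.9})>\eps$.

Now suppose $\|\hat u\|\le\eps^{-0.2}$, and add $(0,v^\circ)$ to $\hat w$. The mean squared change in the scores is $(\alpha+\alpha'+s^2/2)\|v^\circ\|_m^2\le B^2$. The regularizer rises by $\lambda\ip{\hat v}{v^\circ}_m+\frac\lambda2\|v^\circ\|_m^2=O(\eps^{1.1})$. Since the loss is Lipschitz, the pairs add $O(\eps^2)$ and the guards add $O(\eps^{1.5})$. The anchors and blanks are unaffected. By (\ref{carriers}), the carriers add at most
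\[
-\ip{\hat\theta}{v^\circ}_m+\tfrac12C_0s^2\|\hat v+v^\circ\|_m^2\le-gb+O(\eps^{1.4}).
\]
Hence $\Gamma(\hat w)\ge(1+\gamma/4)(1-\eps)\eps-O(\eps^{1.1})>\eps$.

\medskip\noindent\emph{Step 7: conclusion.}
By Step 6 and safety, the procedure halts within $q$ labels with probability at most $1/3+0.02$ in the spiky experiment. By Step 4 this probability is at most $1/3+0.03$ in the flat experiment. By Step 3, a flat labeling has $\Gamma(w)\le\tau$ with probability at least $0.99$. On at least one such labeling the halting probability is less than $1/2$.
\end{proof}

Theorem~\ref{lower} applies in particular to SP, combined with any selection strategy. On this pool, SP is either unsafe or can be forced to read $\Omega(N/\log N)$ labels although the model $w$ had almost nothing to gain. We can now state the complete result.

\begin{theorem}\label{main}
Fix $\ell$, $B>0$ and $\gamma\in(0,1]$. For every sufficiently small $\eps$ the following hold as $d\to\infty$, with constants that may depend on $\ell,B,\gamma,\eps,\tau$. When $\ell$ has smoothness constant $\beta$, write $\tau^*=\eps^2/(2\beta B^2)$.
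\begin{enumerate}
\item If $0<\tau<\tau^*$, then $\Omega(\sqrt d/\log d)\le L(d,\eps,\tau)\le O(\sqrt d)$.
\item If $(1+\gamma)\tau^*\le\tau<\eps$, then $\Omega(d/\log d)\le L(d,\eps,\tau)\le O(d)$.
\item If $\ell$ is differentiable, the bounds in part 1 hold for all sufficiently small $\tau>0$. If it is not, the bounds in part 2 hold for all $0\le\tau<\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{extremes} gives the bounds $\Omega(\sqrt d/\log d)$ and $O(d)$. Theorem~\ref{lower} gives the bounds $\Omega(d/\log d)$, since $L$ is nondecreasing in $\tau$. For the upper bound in part 1, apply Theorem~\ref{upper} with $R=1$, $\delta=1/3$, $\eta=0$ and slack $1-\tau/\tau^*$. For a differentiable loss, apply it with slack $1/2$, $\eta=\eps/(2B)$, and a parameter $\beta\ge\eps/B^2$ large enough that every model is $(\eta,\beta)$-smooth.
\end{proof}

For the hinge loss, the hard pool has a constant fraction of its examples exactly on the margin. The difficulty disappears when few examples are near the margin. Suppose that at most a fraction $\eta^2$ of the current scores lie within $\rho$ of $\pm1$, which can be checked without labels. If such a score moves by $x$, its term in Inequality~\ref{smooth} is at most $|x|$. For any other score the term is at most $(|x|-\rho)_+\le x^2/(4\rho)$. By the Cauchy--Schwarz inequality the model is $(\eta,1/(2\rho))$-smooth, so for small $\eta$ both parts of Theorem~\ref{upper} apply to the SVM.

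\section{Conclusions}\label{conclusions}

Earlier analyses of stopping controlled the change from one round of active learning to the next. This paper analyzed the change that all the remaining labels could bring, and the number of labels needed to rule it out. Three facts emerged:
(1) the agreement between two trial updates gives a safe stopping rule with $O(\sqrt d)$ labels for any data and any selection strategy;
(2) for a smooth loss this rule stops at any gain below $\frac{\eps^2}{2\beta B^2}$, and for small $\eps$ no rule improves that threshold by a constant factor without reading $\Omega(d/\log d)$ labels; and
(3) a cheap safe rule exists in the worst case exactly when the loss is differentiable.
Some conservativeness is therefore unavoidable in any method that is both cheap and safe, and the amount is set by the loss.

Several questions remain. The upper and lower bounds differ by a factor of $\log d$, and we have not determined their optimal dependence on $\eps$ or the behavior inside the narrow window above $\tau^*$. The lower bounds concern worst-case pools and the training objective, so particular datasets may allow more aggressive stopping. Finally, convexity is what turns a small gradient into a guarantee about the final model, and learners with non-convex objectives will need a different argument.

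\end{document}
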